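\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{On the Entropy Loss of Additive Signal-Dependent Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent additive noise cannot lower differential entropy, but signal-dependent noise, $Y=X+\sigma(X)Z$, can. We ask how much can be lost, and when nothing is lost.
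Let $Z$ be a standard Gaussian vector of any dimension, or a scalar noise that is unimodal about zero. We prove that at most one nat is lost, for every input of finite entropy and every measurable scalar $\sigma>0$. If $Z$ also has a finite logarithmic moment, the constant $1$ is optimal, and for each fixed bounded input density of bounded support the worst loss tends to $1-\gamma$ as the largest allowed value of $\sigma$ tends to zero. Here $\gamma$ is Euler's constant.
For Gaussian noise with a smooth nondegenerate covariance $t\Sigma(x)$ on a compact convex input set, the smallest entropy gain is $\lambda t+o(t)$, where $\lambda$ is an explicit Dirichlet eigenvalue. When $\lambda\neq0$, its sign decides whether entropy can be lost at high SNR.
Finally, for scalar symmetric unimodal noise of finite variance and continuous $\sigma$, a sufficient condition of Ghourchian et al.\ for no loss holds at all noise levels exactly when $\sigma^2$ is concave.
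\end{abstract}

\section{Introduction}
An additive signal-dependent noise (ASDN) channel maps an input $X$ to the output
\begin{equation}\label{eq:channel}
Y=X+\sigma(X)\,Z,
\end{equation}
where $\sigma$ is a positive function and $Z$ is a continuous noise independent of $X$. The following scalar profiles appear in the study of these channels by Ghourchian, Aminian, Gohari, Mirmohseni and Nasiri-Kenari \cite{GAGMN}.
\begin{enumerate}
\item Shot noise in optical and molecular communication has $\sigma^2(x)=c_0+c_1x$.
\item Fast fading with a line of sight has $\sigma^2(x)=c_0+c_1x^2$.
\item Power laws $\sigma(x)=x^\alpha$ provide examples of infinite capacity.
\end{enumerate}

The hard term in $\I(X;Y)=\h(Y)-\h(Y|X)$ is the output entropy. An explicit lower bound on the capacity follows whenever one knows that
\begin{equation}\label{eq:noloss}
\h(Y)\geq \h(X).
\end{equation}
This holds for constant $\sigma$, but not in general. For instance, let $X$ and $U$ be independent and uniform on $(0,1)$, and take $\sigma(x)=x$ and $Z=U-1$. Then $Y=UX$, and $\h(Y)=\gamma-1<0=\h(X)$, where $\gamma=0.5772\ldots$ is Euler's constant. Our question is therefore: \emph{how much entropy can signal-dependent noise remove, and for which profiles does it remove none?}

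\textbf{Related works:}
Moser \cite{Moser} proved \eqref{eq:noloss} for Gaussian shot noise, following a similar result for the Poisson channel \cite{LM}. By \cite[Lemma 1]{GAGMN}, a sufficient condition for \eqref{eq:noloss} on an input set $\mathcal X$ is
\begin{equation}\label{eq:cond}
\int_{\mathcal X} f_{Y|X}(y|x)\ud x\leq 1\qquad\text{for all }y.
\end{equation}
The condition is verified there for Gaussian noise of constant or linear variance. It is the hypothesis of the first capacity bound in \cite{GAGMN}; the second bound requires a monotone $\sigma$. Rearrangement bounds on entropy for \emph{independent} noise are given in \cite{WM}. The ability of multiplicative noise to shrink a signal is measured by the control capacity of \cite{RS}.

Our first two theorems use tools from the theory of maximal functions. The estimates we need go back to Hardy and Littlewood \cite{HL}, Riesz \cite{Riesz}, Rota \cite{Rota} and Stein \cite{Stein}, and the extremal martingales are described in \cite{DG}. Recently, Madrid \cite{Madrid} showed that the centered maximal operator on the line has $L^p$ norm $p/(p-1)$, by placing a martingale on widely separated scales. Ciccone et al.\ \cite{CHMNW} obtained the same norm for the heat and Poisson maximal operators. By duality, these results give the worst loss of R\'enyi entropy of order greater than one for the corresponding noises, when both the input and $\sigma$ may be chosen. We borrow the separation of scales from this work, and use it for Shannon entropy, for general noise, and for a prescribed input. The lower bound in our third theorem adapts the variational description of principal eigenvalues in \cite{DV}.

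\textbf{Our contributions:}
\begin{itemize}
\item For Gaussian noise in any dimension, and for scalar noise unimodal about zero, we show that the channel $Y=UX$ above is the worst case in the sense of majorization. Hence at most one nat is lost. At this price, the first capacity bound of \cite{GAGMN} holds for every measurable $\sigma>0$.
\item We show that no noise with a finite logarithmic moment allows a smaller constant. If such a noise belongs to the above class, and a bounded input density of bounded support is fixed, the worst loss in the limit of weak noise is exactly $1-\gamma$.
\item For Gaussian noise with a smooth nondegenerate covariance on a compact convex input set, we find the smallest entropy gain to first order in the noise level. For the fading and power-law profiles this gives thresholds on the input range for \eqref{eq:noloss} at high SNR. In particular, \eqref{eq:noloss} can hold where \eqref{eq:cond} fails.
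\item For scalar symmetric unimodal noise of finite variance and continuous $\sigma$, we show that \eqref{eq:cond} holds at all noise levels if and only if $\sigma^2$ is concave.
\end{itemize}

Section \ref{sec:def} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:lem} collects four lemmas, and Section \ref{sec:num} evaluates some constants. All proofs are in Section \ref{sec:proofs}.

\section{Definitions and Notations}\label{sec:def}
Logarithms are natural, and $|A|$ is the Lebesgue measure of a set $A$. In \eqref{eq:channel}, $X$ and $Z$ are independent vectors in $\bR^n$ with pdfs $f$ and $f_Z$, and $\sigma:\bR^n\to(0,\infty)$ is Borel. The pdf of $Y$ is denoted by $g$. The variable $U$ is uniform on $(0,1)$ and independent of everything else.

For a pdf $g$ we write $\h(g)=-\int g\log g$. The statement $\h(g)>-\infty$ means that $\int g\log^+g<\infty$, so that $\h(g)$ exists in $(-\infty,\infty]$. \emph{All inputs are assumed to have finite differential entropy.} We call $\h(X)-\h(Y)$ the \emph{entropy loss}.

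\begin{definition}[Admissible noise]
The noise $Z$ is \emph{admissible} if either
\begin{enumerate}[(i)]
\item $n=1$ and $Z$ is unimodal about zero, that is, $f_Z$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$; or
\item $n$ is arbitrary and $Z\sim\mathcal N(0,I_n)$.
\end{enumerate}
\end{definition}
By Khinchine's theorem \cite[Section V.9]{Feller}, a noise of type (i) has the law of $UR$ for some nonzero $R$ independent of $U$. If it is also symmetric, we use the version of its pdf given by
\begin{equation}\label{eq:khin}
f_Z(z)=\E\left[\frac{\one\{|z|<|R|\}}{2|R|}\right].
\end{equation}

\begin{definition}[Rearrangement and majorization]
The rearrangement $f^*$ of $f$ is the nonincreasing pdf on $(0,\infty)$ with $|\{f^*>c\}|=|\{f>c\}|$ for all $c>0$. We let $X^*$ have pdf $f^*$, so that $\h(X^*)=\h(X)$. For a pdf $g$ on $\bR^n$ and a nonincreasing pdf $k$ on $(0,\infty)$, we write $g\prec k$ if $\int_Ag\leq\int_0^{|A|}k$ for every Borel set $A$ of finite measure.
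\end{definition}

\section{Main Results}\label{sec:main}
Sections \ref{sec:univ} and \ref{sec:tight} concern the largest possible loss. Sections \ref{sec:smooth} and \ref{sec:conc} concern profiles with no loss.

\subsection{A Universal Bound on the Entropy Loss}\label{sec:univ}
\begin{theorem}\label{thm:one}
Let $Z$ be admissible. For every input and every $\sigma$, we have $g\prec k$, where $k(s)=\int_s^\infty f^*(r)r^{-1}\ud r$ is the pdf of $UX^*$. Consequently,
\begin{equation}\label{eq:one}
\h(Y)\geq \h(UX^*)\geq \h(X)-1.
\end{equation}
If $f$ is bounded, then also
\begin{equation}\label{eq:sup}
\h(Y)\geq-\log\|f\|_\infty-(1-\gamma).
\end{equation}
\end{theorem}
The proof is in Section \ref{pf:one}.

\begin{remark}
The constant in \eqref{eq:one} is $-\E\log U$. It does not grow with $n$. A block of $n$ Gaussian noise samples, whose common variance depends arbitrarily on the whole input block, removes at most one nat in total.
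\end{remark}

Other noises are handled through their relative entropy to an admissible one.

\begin{corollary}\label{cor:general}
Suppose that $D=\mathrm D(Z\|Z_0)<\infty$ for some admissible $Z_0$, and let $\kappa\geq1$ solve $\kappa-1-\log\kappa=D$. Then $\h(Y)\geq\h(X)-\kappa$ for every input and every $\sigma$.
\end{corollary}
Taking $Z_0$ to be Cauchy shows that $\kappa$ is finite for every scalar $Z$ with finite $\h(Z)$ and finite $\E\log(1+|Z|)$.

\begin{corollary}\label{cor:cap}
Let $n=1$, let $\h(Z)$ be finite, and let $\kappa$ be as in Corollary \ref{cor:general}, with $\kappa=1$ for admissible noise. If $\E|\log\sigma(X)|<\infty$, then
\begin{equation}\label{eq:mi}
\I(X;Y)\geq\h(X)-\E\log\sigma(X)-\h(Z)-\kappa.
\end{equation}
If the only input constraint is $X\in\mathcal X$ for a Borel set $\mathcal X$, the capacity satisfies
\begin{equation}\label{eq:cap}
C\geq\log\int_{\mathcal X}\frac{\ud x}{\sigma(x)}-\h(Z)-\kappa.
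\end{equation}
\end{corollary}
Both corollaries are proved in Section \ref{pf:cor}. Without the term $\kappa$, the bounds \eqref{eq:mi} and \eqref{eq:cap} are Theorem 3 and Corollary 2 of \cite{GAGMN}, which assume \eqref{eq:cond}.

\subsection{Tightness of the Bound}\label{sec:tight}
For an input pdf $f$ and $\epsilon\in(0,\infty]$, define the worst loss
\[
L_\epsilon(f)=\sup_{\sigma\leq\epsilon}\,\big[\h(X)-\h(Y)\big],
\]
where the supremum is over the profiles for which $\h(Y)$ exists.

\begin{theorem}\label{thm:tight}
Let $Z$ have any pdf on $\bR^n$ with $\E\log(1+|Z|)<\infty$.
\begin{enumerate}[(a)]
\item For every $\epsilon$, the supremum of $L_\epsilon(f)$ over bounded pdfs $f$ on $[0,1]^n$ is at least $1$. It equals $1$ if $Z$ is admissible.
\item Let $f$ be a bounded pdf of bounded support. Then $L_\epsilon(f)\geq1-\gamma$ for every $\epsilon$. If $Z$ is admissible, then
\[
\lim_{\epsilon\downarrow0}L_\epsilon(f)=1-\gamma .
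\]
If in addition $f$ is uniform on a set, then $L_\epsilon(f)=1-\gamma$ for every $\epsilon\in(0,\infty]$.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{pf:tight}.

\begin{remark}
Thus arbitrarily weak Gaussian noise can remove almost $1-\gamma\approx0.423$ nats from any such input. The profiles in the proof take finitely many values, so the constant $1$ is also optimal in \eqref{eq:mi} for the admissible noises covered by the theorem. We do not claim that it is optimal in \eqref{eq:cap}.
\end{remark}

\subsection{Smooth Profiles at High SNR}\label{sec:smooth}
The profiles behind Theorem \ref{thm:tight} oscillate faster as the noise gets weaker. We now fix a smooth profile and let only the noise level tend to zero. Here the profile may be a matrix.

\begin{theorem}\label{thm:eig}
Let $\mathcal X\subset\bR^n$ be compact and convex with nonempty interior $\mathcal X^\circ$. Let $\Sigma(x)$ be a smooth positive definite matrix function on a neighborhood of $\mathcal X$, and let
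\[
Y_t=X+\sqrt t\,\Sigma(X)^{1/2}Z,\qquad Z\sim\mathcal N(0,I_n).
\]
Put $V=\frac12\sum_{i,j}\partial_i\partial_j\Sigma_{ij}$ and
\[
\mathcal E(\phi)=\int\big(2\,\nabla\phi^{T}\Sigma\,\nabla\phi-V\phi^2\big)\ud x,
\qquad
\lambda=\min\big\{\mathcal E(\phi):\phi\in H_0^1(\mathcal X^\circ),\ \|\phi\|_2=1\big\}.
\]
Then, with the infimum taken over all inputs supported in $\mathcal X$,
\begin{equation}\label{eq:eig}
\lim_{t\downarrow0}\frac1t\inf_X\big[\h(Y_t)-\h(X)\big]=\lambda .
\end{equation}
In particular, if $\lambda>0$, there is $t_0>0$ such that \eqref{eq:noloss} holds for all inputs and all $t\leq t_0$. If $\lambda<0$, it fails for some input at every sufficiently small $t$.
\end{theorem}
The proof is in Section \ref{pf:eig}.

\begin{example}[Vector shot noise]
If $\Sigma$ is affine in $x$, with arbitrary cross terms, then $V=0$ and $\lambda>0$.
\end{example}

\begin{example}[Log-convex profiles and power laws]\label{ex:power}
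Let $n=1$, $\Sigma=\sigma^2$ and $\psi=\sigma\phi$. An integration by parts gives
\[
\mathcal E(\phi)=\int\big(2\psi'^2+(\log\sigma)''\psi^2\big)\ud x .
\]
Hence $\lambda>0$ for every smooth log-convex $\sigma$. For $\sigma(x)=x^\alpha$ on $[\ell,u]\subset(0,\infty)$, the sign of $\lambda$ is read from the equation $2\psi''+\alpha x^{-2}\psi=0$. If $\alpha\leq\frac12$, it has a positive solution on $(0,\infty)$, so $\lambda>0$. If $\alpha>\frac12$, it is solved by $\sqrt x\,\sin\big(\frac12\sqrt{2\alpha-1}\log(x/\ell)\big)$. Therefore $\lambda$ has the sign of
\[
\frac{2\pi}{\sqrt{2\alpha-1}}-\log\frac u\ell .
\]
\end{example}

\begin{example}[Fading with a line of sight]\label{ex:fading}
Let $\sigma^2(x)=c_0+c_1x^2$ with $c_0,c_1>0$, and let $\mathcal X=[-A,A]$. Since $V=c_1>0$, the expansion \eqref{eq:expand} below shows that \eqref{eq:cond} fails at high SNR for every $A$. Let $a_*$ be the first positive zero of the even solution of
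\begin{equation}\label{eq:ode}
2\big((1+x^2)\phi'\big)'+\phi=0 .
\end{equation}
Rescaling $x$ shows that $\lambda$ has the sign of $a_*-A\sqrt{c_1/c_0}$. So at high SNR, \eqref{eq:noloss} holds for all inputs when the peak amplitude is below $a_*\sqrt{c_0/c_1}$, and fails for some input when it is above.
\end{example}

\subsection{The Range of the Majorization Condition}\label{sec:conc}
\begin{theorem}\label{thm:conc}
Let $\mathcal X\subseteq\bR$ be an open interval, let $\sigma$ be positive and continuous on $\mathcal X$, and let $Z$ be symmetric and unimodal. If $\sigma^2$ is concave, then the channel $Y=X+\sqrt t\,\sigma(X)Z$ satisfies \eqref{eq:cond} for every $t>0$. If $\E Z^2<\infty$, the converse also holds.
\end{theorem}
The proof is in Section \ref{pf:conc}.

\begin{remark}
For such channels, \cite[Lemma 1]{GAGMN} gives \eqref{eq:noloss}, and $\kappa$ can be dropped from Corollary \ref{cor:cap}. This covers the binomial variance $x(1-x)$ on $(0,1)$ and the power laws with $0\leq\alpha\leq\frac12$. It also extends Moser's inequality to all symmetric unimodal noises, such as a symmetrically truncated Gaussian.
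\end{remark}

\section{Some Useful Lemmas}\label{sec:lem}
The first lemma restates the classical maximal inequalities of \cite{Riesz,Rota} for channels, and the second is standard. We include their proofs.

\begin{lemma}\label{lem:hit}
Let $Z$ be admissible and let $A,B$ be Borel sets of finite measure. For every $\sigma$,
\[
\int_B\Pr\{x+\sigma(x)Z\in A\}\ud x\leq\int_0^{|B|}\min\{1,|A|/r\}\ud r .
\]
\end{lemma}

\begin{lemma}\label{lem:maj}
If $g\prec k$, then $\|g\|_p\leq\|k\|_p$ for $1<p<\infty$. If moreover $\h(k)>-\infty$, then $\h(g)\geq\h(k)$.
\end{lemma}

The next lemma shows that a general noise can imitate a discrete version of $Y=UX$.

\begin{lemma}\label{lem:build}
Let $\E\log(1+|Z|)<\infty$. Let $c_1,\dots,c_m\geq0$ have average $1$, and put $d_i=\sum_{j=i}^mc_j/j$. Let $f_0$ be a bounded pdf of bounded support, and assume that either all $c_j=1$ or $f_0=\one_{[0,1]^n}$. For every $\epsilon>0$ there are a partition $B_1,\dots,B_m$ of $\bR^n$ and a profile $\sigma\leq\epsilon$, constant on each $B_j$, such that $f=f_0\sum_jc_j\one_{B_j}$ is a pdf with
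\[
\h(X)-\h(Y)\geq\frac1m\sum_{i=1}^m\big(d_i\log d_i-c_i\log c_i\big)-\epsilon .
\]
\end{lemma}

The last lemma adds an exponential tilt to \cite[Lemma 1]{GAGMN}.

\begin{lemma}\label{lem:tilt}
Consider any channel with a conditional pdf, and an input on $\mathcal X$ with $\E|Y-X|<\infty$ and $\E[Y-X|X]=0$. If a bounded Borel map $\beta:\mathcal X\to\bR^n$ satisfies
\[
\int_{\mathcal X}f_{Y|X}(y|x)\,\ue^{\beta(x)\cdot(y-x)}\ud x\leq M\qquad\text{for all }y,
\]
then $\h(Y)\geq\h(X)-\log M$.
\end{lemma}
The lemmas are proved in Sections \ref{pf:hit}--\ref{pf:tilt}.

\section{Numerical Results}\label{sec:num}
The values below are rounded evaluations of explicit formulas. No proof depends on them.

The molecular timing channel of \cite{GAGMN} has L\'evy noise, with $f_Z(z)=(2\pi z^3)^{-1/2}\ue^{-1/(2z)}$ for $z>0$. Its mode is $1/3$, so it is not admissible. The least nonincreasing majorant of $f_Z$ on $(0,\infty)$ has mass
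\[
1+\tfrac13f_Z(\tfrac13)-\Pr\{Z\leq\tfrac13\}\approx1.0709 .
\]
Normalizing it gives an admissible $Z_0$ with $D<0.069$. By Corollary \ref{cor:general}, L\'evy noise removes at most $1.42$ nats.

For multiplicative noise, $\alpha=1$, the critical ratio $u/\ell$ in Example \ref{ex:power} is $\ue^{2\pi}\approx535$.

The even solution of \eqref{eq:ode} is ${}_2F_1\big(\frac{1+\mathrm i}4,\frac{1-\mathrm i}4;\frac12;-x^2\big)$. For large $x$ it is proportional to $x^{-1/2}\big(\cos(\frac12\log x-\vartheta)+O(x^{-2})\big)$, where $\vartheta=\arg\big[\Gamma(-\frac{\mathrm i}2)/\Gamma(\frac{1-\mathrm i}4)^2\big]\approx0.137$. This gives $a_*\approx\ue^{\pi+2\vartheta}\approx30.4$ in Example \ref{ex:fading}.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:one}}\label{pf:one}
Let $|A|=a<\infty$. Apply Lemma \ref{lem:hit} with $B=\{f>c\}$ and integrate over $c>0$. This gives
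\begin{equation}\label{eq:layer}
\Pr\{Y\in A\}\leq\int_0^\infty f^*(r)\min\{1,a/r\}\ud r=\Pr\{UX^*\leq a\}=\int_0^ak .
\end{equation}
Hence $g\prec k$. We have $k(s)=\E[U^{-1}f^*(s/U)]$, so Jensen's inequality yields
\[
\int k\log^+k\leq\E\int f^*\log^+\frac{f^*}U<\infty,
\qquad
\int k\log k\leq\E\int f^*\log\frac{f^*}U=-\h(X)+1 .
\]
Lemma \ref{lem:maj} now gives \eqref{eq:one}.

Suppose that $M=\|f\|_\infty<\infty$. The function $\min\{1,a/r\}$ is nonincreasing in $r$, and $f^*\leq M$ has mass one. So the right side of \eqref{eq:layer} is at most $M\int_0^{1/M}\min\{1,a/r\}\ud r$. It follows that $g$ is majorized by the pdf of $UU'/M$, where $U'$ is an independent copy of $U$. The pdf of $UU'$ is $\log(1/s)$ on $(0,1)$, and therefore
\begin{equation}\label{eq:uu}
\h(UU')=-\int_0^\infty\ue^{-w}w\log w\ud w=-\Gamma'(2)=\gamma-1 .
\end{equation}
Lemma \ref{lem:maj} gives \eqref{eq:sup}. \qed

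\subsection{Proof of Corollaries \ref{cor:general} and \ref{cor:cap}}\label{pf:cor}
The case $D=0$ is Theorem \ref{thm:one}, so let $\kappa>1$. Let $T_0$ be the linear map from input densities to output densities for the channel with the same $\sigma$ and noise $Z_0$. By Theorem \ref{thm:one}, Lemma \ref{lem:maj} and Minkowski's inequality,
\[
\|T_0w\|_\kappa\leq\E\big[U^{1/\kappa-1}\big]\,\|w\|_\kappa=\kappa\|w\|_\kappa
\]
for every bounded pdf $w$ of bounded support. By scaling and monotone convergence, this extends to all $w\geq0$. For the channel with noise $Z$, define
\[
\Xi=\left(\frac{g(Y)}{f(X)}\right)^{1-1/\kappa}\frac{f_{Z_0}(Z)}{f_Z(Z)} .
\]
H\"older's inequality gives
\[
\E\,\Xi\leq\int T_0\big(f^{1/\kappa}\big)\,g^{1-1/\kappa}\leq\big\|T_0\big(f^{1/\kappa}\big)\big\|_\kappa\leq\kappa .
\]
The variables $\log f(X)$ and $\log(f_Z/f_{Z_0})(Z)$ are integrable, so $\E\log^+g(Y)<\infty$. By Jensen's inequality,
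\[
(1-1/\kappa)\big[\h(X)-\h(Y)\big]\leq D+\log\kappa=\kappa-1 .
\]
This proves Corollary \ref{cor:general}.

Since $\h(Y|X)=\E\log\sigma(X)+\h(Z)$, we obtain \eqref{eq:mi}. For \eqref{eq:cap}, take $f$ proportional to $1/\sigma$ on the set $\{x\in\mathcal X:|x|\leq N,\ 1/N\leq\sigma(x)\leq N\}$, and let $N\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:tight}}\label{pf:tight}
\textbf{Lower bounds:}
Fix $b\in(0,1]$, and let $S$ have the pdf $w(s)=bs^{b-1}$ on $(0,1)$. Let $c_j$ be the average of $w$ over $(\frac{j-1}m,\frac jm)$. By Jensen's inequality, $\frac1m\sum_jc_j\log c_j\leq-\h(S)$. For each $s\in(0,1)$,
\[
d_{\lceil ms\rceil}\longrightarrow\int_s^1\frac{w(r)}r\ud r\qquad\text{as }m\to\infty,
\]
and the limit is the pdf of $US$. Since $x\log x$ is bounded below, Fatou's lemma gives
\begin{equation}\label{eq:disc}
\liminf_{m\to\infty}\frac1m\sum_i\big(d_i\log d_i-c_i\log c_i\big)\geq\h(S)-\h(US).
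\end{equation}

For $b=1$, all $c_j$ equal $1$, and the right side of \eqref{eq:disc} is $1-\gamma$ by \eqref{eq:uu}. Lemma \ref{lem:build} with $f_0=f$ then shows that $L_\epsilon(f)\geq1-\gamma$.

For general $b$, we have $\h(US|U)=\h(S)-1$, so the right side of \eqref{eq:disc} equals $1-\I(U;US)$. The variables $E=-\log U$ and $E'=-\log S$ are exponential with means $1$ and $1/b$. The exponential law has the largest entropy among positive variables of a given mean. Hence
\[
\I(U;US)=\h(E+E')-\h(E')\leq\log(1+b).
\]
Apply Lemma \ref{lem:build} with $f_0=\one_{[0,1]^n}$ and let $b\to0$. This proves the lower bound in (a).

\textbf{Upper bounds:}
Let $Z$ be admissible. The upper bound in (a) is \eqref{eq:one}, and the one for uniform inputs is \eqref{eq:sup}. It remains to bound the limit in (b).

Fix $\delta>0$. Partition $\bR^n$ into finitely many sets of the form $\{\ue^{j\delta}\leq f<\ue^{(j+1)\delta}\}$ and a remainder of probability at most $\delta$. Let $W$ be the index of the set that contains $X$. Outside the remainder, the conditional input pdf $f_j$ varies by a factor of at most $\ue^\delta$ on its set. Thus $\h(f_j)\leq-\log\|f_j\|_\infty+\delta$, and by \eqref{eq:sup} the conditional loss is at most $1-\gamma+\delta$. On the remainder it is at most $1$. For $\sigma\leq\epsilon<\infty$, all these entropies are finite by Theorem \ref{thm:one} and the moment assumption. Therefore
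\[
\h(X)-\h(Y)=\h(X|W)-\h(Y|W)+\mathrm H(W|Y)\leq1-\gamma+2\delta+\mathrm H(W|Y).
\]

Given $\eta>0$, choose a compact subset of each part so that their union has probability at least $1-\eta$. These compact sets are at mutual distance at least $2d$ for some $d>0$. Estimate $W$ by the compact set nearest to $Y$. The error probability is at most $\eta+\Pr\{\epsilon|Z|\geq d\}$. By Fano's inequality, $\mathrm H(W|Y)\to0$ as $\epsilon\to0$, uniformly over $\sigma\leq\epsilon$. Letting $\delta\to0$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:eig}}\label{pf:eig}
Translate so that $0\in\mathcal X^\circ$. Without changing $\Sigma$ near $\mathcal X$, extend it to a smooth positive definite function on $\bR^n$ that equals $I_n$ outside a compact set.

\textbf{An expansion:}
Let $p(x,\cdot)$ be the pdf of $\mathcal N(0,\Sigma(x))$, and let $\beta:\bR^n\to\bR^n$ be smooth with compact support. With $\tau=\sqrt t$ and $x=y-\tau w$,
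\[
u_t(y):=\int_{\bR^n}f_{Y_t|X}(y|x)\,\ue^{\beta(x)\cdot(y-x)}\ud x
=\int p(y-\tau w,w)\,\ue^{\tau\beta(y-\tau w)\cdot w}\ud w .
\]
For $\tau\leq1$, the integrand and its first three derivatives in $\tau$ are bounded by $C\ue^{-c|w|^2}$, uniformly in $y$. We expand in $\tau$ and use $\int w\,p(x,w)\ud w=0$ and $\int ww^Tp(x,w)\ud w=\Sigma(x)$. The first-order term vanishes, and uniformly in $y$,
\begin{equation}\label{eq:expand}
u_t(y)=1+t\Big[V-\dv(\Sigma\beta)+\tfrac12\beta^T\Sigma\beta\Big](y)+O(t^{3/2}).
\end{equation}

\textbf{Lower bound:}
Let $\mathcal X_\delta=(1+\delta)\mathcal X^\circ$. Let $\lambda_\delta$ be the lowest Dirichlet eigenvalue on $\mathcal X_\delta$ of the problem
\[
-2\dv(\Sigma\nabla\phi)-V\phi=\lambda_\delta\phi .
\]
Its eigenfunction $\phi$ is smooth and can be taken positive in $\mathcal X_\delta$ \cite[Chapter 8]{GT}. When $\mathcal X_\delta$ is rescaled to $\mathcal X^\circ$, the coefficients converge uniformly as $\delta\to0$ and remain uniformly elliptic. Hence $\lambda_\delta\to\lambda$.

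Choose $\beta$ equal to $-2\nabla\phi/\phi$ on $\mathcal X_{\delta/2}$. On that set, the bracket in \eqref{eq:expand} equals
\[
V+\frac{2\dv(\Sigma\nabla\phi)}\phi=-\lambda_\delta .
\]
So for $y\in\mathcal X_{\delta/2}$, the integral in Lemma \ref{lem:tilt} is at most $u_t(y)=1-\lambda_\delta t+O(t^{3/2})$. The remaining points $y$ lie at a fixed positive distance or more from $\mathcal X$. For them, the integral over $\mathcal X$ tends to zero uniformly as $t\to0$. Lemma \ref{lem:tilt} gives
\[
\h(Y_t)-\h(X)\geq\lambda_\delta t-O(t^{3/2}),
\]
with an error term that does not depend on the input. Let $t\to0$ and then $\delta\to0$. The lower limit in \eqref{eq:eig} is thus at least $\lambda$.

\textbf{Upper bound:}
Let $\chi\geq0$ be smooth with compact support in $\mathcal X^\circ$, and let $\int\chi^{16}=1$. Put $\phi=\chi^8$ and take the input pdf $f=\phi^2$. Choose a smooth $\rho\geq0$ that vanishes on $\mathcal X$ and equals $|y|$ for large $|y|$. Define $q=(f+t^2)\ue^{-\rho}$. Then $\int q=1+O(t^2)$, so the nonnegativity of relative entropy gives
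\[
\h(Y_t)\leq-\E\log q(Y_t)+O(t^2).
\]
We have $\log(f+t^2)=\log t^2+\Lambda(t^{-1/8}\chi)$, where $\Lambda(s)=\log(1+s^{16})$ has bounded derivatives of every positive order. Hence the third derivatives of $\log q$ are $O(t^{-3/8})$ on all of $\bR^n$. By Taylor's formula,
\[
-\E\log q(Y_t)=-\E\log q(X)-\frac t2\int f\,\tr\big(\Sigma\nabla^2\log(f+t^2)\big)+O(t^{9/8}).
\]
The first term is at most $\h(X)$, since $q\geq f$. In the second term,
\[
-f\,\tr\big(\Sigma\nabla^2\log(f+t^2)\big)
=\frac{4f^2}{(f+t^2)^2}\,\nabla\phi^T\Sigma\nabla\phi-\frac f{f+t^2}\,\tr(\Sigma\nabla^2f).
\]
Both $\nabla\phi$ and $\nabla^2f$ vanish where $f=0$. So this expression converges boundedly to $4\nabla\phi^T\Sigma\nabla\phi-\tr(\Sigma\nabla^2f)$. Integrating the last term by parts twice, we obtain
\[
\h(Y_t)-\h(X)\leq t\,\mathcal E(\phi)+o(t).
\]

It remains to see that $\mathcal E(\phi)$ can be made arbitrarily close to $\lambda$. Take any $\phi_0\in C_c^\infty(\mathcal X^\circ)$ with $\|\phi_0\|_2=1$, and a nonnegative $\zeta\in C_c^\infty(\mathcal X^\circ)$ equal to $1$ on the support of $\phi_0$. For $\chi=\zeta\,(\phi_0^2+\eta^2)^{1/16}$, we have $\chi^8\to|\phi_0|$ in $H^1$ as $\eta\to0$. After normalization, $\mathcal E(\phi)\to\mathcal E(|\phi_0|)=\mathcal E(\phi_0)$. The infimum of $\mathcal E(\phi_0)$ is $\lambda$. \qed

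\subsection{Proof of Theorem \ref{thm:conc}}\label{pf:conc}
Let $\sigma^2$ be concave. By \eqref{eq:khin}, it is enough to show that
\[
\int_{\mathcal X}\frac{\one\{(x-y)^2<v(x)\}}{2\sqrt{v(x)}}\ud x\leq1
\]
for every positive concave $v$, and then to take $v=tR^2\sigma^2$. The function $v(x)-(x-y)^2$ is concave, and $v$ lies below an affine function. So the indicator selects either the empty set or a bounded interval $(y+a,y+b)$. The limits of $v$ at the two endpoints are at least $a^2$ and $b^2$. By concavity, $v(y+s)\geq(a+b)s-ab$ for $a<s<b$. The integral is therefore at most
\[
\int_a^b\frac{\ud s}{2\sqrt{(a+b)s-ab}}=\frac{b-a}{|a|+|b|}\leq1 .
\]

Conversely, assume \eqref{eq:cond} for all $t$. Let $\phi\geq0$ be smooth and supported in a compact interval $J\subset\mathcal X$. Integrating \eqref{eq:cond} against $\phi$ and discarding the inputs outside $J$ gives
\[
\int_J\E\big[\phi(x+\sqrt t\,\sigma(x)Z)-\phi(x)\big]\ud x\leq0 .
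\]
Divide by $t$ and let $t\to0$. Since $\E Z=0$ and $0<\E Z^2<\infty$, Taylor's formula and dominated convergence give $\int\sigma^2\phi''\leq0$. Thus $(\sigma^2)''\leq0$ in the sense of distributions, and the continuous function $\sigma^2$ is concave. \qed

\subsection{Proof of Lemma \ref{lem:hit}}\label{pf:hit}
Write $a=|A|$, $b=|B|$ and $\pi(x)=\Pr\{x+\sigma(x)Z\in A\}$. We use the following observation. Suppose that a function $0\leq M\leq1$ on a measure space satisfies $\mu\{M>s\}\leq a/s$ for all $s>0$. Then its integral over any set of measure $b$ is at most
\begin{equation}\label{eq:weak}
\int_0^1\min\{b,a/s\}\ud s=\int_0^b\min\{1,a/r\}\ud r .
\end{equation}

\textbf{Unimodal noise:}
Define
\[
M^+(x)=\sup_{r>0}\frac{|A\cap(x,x+r)|}r,\qquad M^-(x)=\sup_{r>0}\frac{|A\cap(x-r,x)|}r .
\]
Riesz's inequality \cite{Riesz} states that $|\{M^\pm>s\}|\leq a/s$. Writing $Z=UR$ and conditioning on $R$, we get $\pi\leq\Pr\{R>0\}M^++\Pr\{R<0\}M^-$. Now apply \eqref{eq:weak} to both terms.

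\textbf{Gaussian noise:}
We follow Rota's argument. The map $r\mapsto\Pr\{x+rZ\in A\}$ is continuous for $r>0$. By dominated convergence, we may assume that $\sigma^2/2$ takes finitely many values $t_1<\dots<t_m$. Let $(\xi_t)$ be Brownian motion with transition operators $P_t$. Let $\mathbb P_x$ be its law started at $x$, and put $\mu=\int\mathbb P_x\ud x$. Define
\[
M_j=(P_{t_j}\one_A)(\xi_{t_j}),\qquad M=\max_jM_j .
\]
Let $E_j$ be the event that $j$ is the largest index with $M_j>s$. It depends only on the path from time $t_j$ onward. Let $e_j(y)$ be its probability given $\xi_{t_j}=y$. Then $e_j(y)=0$ unless $P_{t_j}\one_A(y)>s$. The Markov property and the symmetry of $P_{t_j}$ give
\[
\mu(\{\xi_0\in A\}\cap E_j)=\int_AP_{t_j}e_j=\int e_j\,P_{t_j}\one_A\geq s\int e_j=s\,\mu(E_j).
\]
The events $E_j$ are disjoint, so summing over $j$ gives $\mu\{M>s\}\leq a/s$. If $\sigma^2(x)=2t_j$, then $\pi(x)=P_{t_j}P_{t_j}\one_A(x)=\E_xM_j\leq\E_xM$. Hence $\int_B\pi$ is at most the integral of $M$ over $\{\xi_0\in B\}$. This set has $\mu$-measure $b$, and \eqref{eq:weak} applies. \qed

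\subsection{Proof of Lemma \ref{lem:maj}}
For $c>0$, the set $A=\{g>c\}$ has finite measure, and
\[
\int(g-c)_+=\int_A(g-c)\leq\int_0^{|A|}(k-c)\leq\int(k-c)_+ .
\]
Both pdfs have mass one, so also $\int\min\{g,c\}\geq\int\min\{k,c\}$. The two claims follow by integrating these inequalities in $c$, using the identities, valid for $x\geq0$,
\begin{align*}
x^p&=p(p-1)\int_0^\infty(x-c)_+\,c^{p-2}\ud c,\\
x\log x-x&=\int_1^\infty(x-c)_+\frac{\ud c}c-\int_0^1\min\{x,c\}\frac{\ud c}c .
\end{align*}
In the second identity, the first term on the right is integrable along a pdf exactly when that pdf has entropy greater than $-\infty$. \qed

\subsection{Proof of Lemma \ref{lem:build}}
\textbf{Construction:}
Fix $\eta\in(0,\min\{1,\epsilon\})$, and let $K_s$ be the pdf of $sZ$. Start from $A_m=\bR^n$, and proceed for $j=m,m-1,\dots,1$ as follows. First choose $s_j\in(0,\eta)$ with
\[
\|(f_0\one_{A_j})*K_{s_j}-f_0\one_{A_j}\|_1\leq\eta .
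\]
Then, for an integer $N_j\geq1/\eta$, put
\[
B_j=A_j\cap\{x:\ N_jx_1-\lfloor N_jx_1\rfloor<1/j\},\qquad A_{j-1}=A_j\setminus B_j .
\]
For $j<m$, we require $N_j$ to be a multiple of $(j+1)N_{j+1}$. As $N_j\to\infty$, the function $\one_{B_j}$ tends to $\one_{A_j}/j$ in the weak-$*$ topology of $L^\infty$. Hence
\[
(f_0\one_{B_j})*K_{s_j}\longrightarrow\frac1j(f_0\one_{A_j})*K_{s_j}
\]
pointwise, and in $L^1$ by dominated convergence. We choose $N_j$ so large that
\begin{equation}\label{eq:spread}
\Big\|(f_0\one_{B_j})*K_{s_j}-\frac1jf_0\one_{A_j}\Big\|_1\leq2\eta .
\end{equation}
Finally, set $\sigma=s_j$ on $B_j$. In words, the noise spreads the mass of $B_j$ over $A_j=B_1\cup\dots\cup B_j$.

By the divisibility condition, $B_j$ occupies exactly a fraction $1/j$ of $A_j$. So each $\one_{B_j}$ is a function of $x_1$ with period $1/N_m$ and mean $1/m$. In both cases of the lemma, $f$ is therefore a pdf, and
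\begin{equation}\label{eq:hin}
\h(X)=\h(f_0)-\frac1m\sum_jc_j\log c_j .
\end{equation}

\textbf{Output entropy:}
The output pdf is $g=\sum_jc_j(f_0\one_{B_j})*K_{s_j}$. By \eqref{eq:spread}, $\|g-\tilde g\|_1\leq2m\eta$, where
\[
\tilde g=f_0\sum_j\frac{c_j}j\one_{A_j}=f_0\sum_id_i\one_{B_i}.
\]
Now let $\eta\to0$ with $m$ fixed. Then $N_m\to\infty$, so each $\one_{B_i}$ tends to $1/m$ in the weak-$*$ topology. Since $\sum_id_i=m$,
\begin{equation}\label{eq:hout}
-\int\tilde g\log\tilde g\longrightarrow\h(f_0)-\frac1m\sum_id_i\log d_i .
\end{equation}

Let the ball $\{|y|\leq r\}$ contain the support of $f_0$. Both $g$ and $\tilde g$ are bounded by $m\|f_0\|_\infty$, and $x\log x$ is uniformly continuous on bounded intervals. So the integrals of $g\log g$ and $\tilde g\log\tilde g$ over this ball differ by $o(1)$.

Outside the ball $\tilde g$ vanishes, so $\theta=\Pr\{|Y|>r\}\leq2m\eta$. Let $q$ be the pdf proportional to $(1+|y|)^{-n-1}$. By the log-sum inequality,
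\[
-\int_{|y|>r}g\log g\leq\theta\log\frac1\theta+\E\Big[\one\{|Y|>r\}\log\frac1{q(Y)}\Big].
\]
Here $|\log q(Y)|\leq C+(n+1)\log(1+r+|Z|)$. This bound is integrable and its law does not depend on $\eta$, so the right side tends to zero. Thus $\limsup_{\eta\to0}\h(Y)$ is at most the limit in \eqref{eq:hout}. Together with \eqref{eq:hin}, this proves the lemma for small $\eta$. \qed

\subsection{Proof of Lemma \ref{lem:tilt}}\label{pf:tilt}
By the hypothesis,
\[
\E\left[\frac{g(Y)}{f(X)}\,\ue^{\beta(X)\cdot(Y-X)}\right]
\leq\int g(y)\int_{\mathcal X}f_{Y|X}(y|x)\,\ue^{\beta(x)\cdot(y-x)}\ud x\ud y\leq M .
\]
The variables $\log f(X)$ and $\beta(X)\cdot(Y-X)$ are integrable, and the second has mean zero. Hence $\E\log^+g(Y)<\infty$, and Jensen's inequality gives $\h(X)-\h(Y)\leq\log M$. \qed

\section{Conclusion}
For Gaussian noise, and for scalar noise that is unimodal about zero with a finite logarithmic moment, the worst entropy loss of the channel \eqref{eq:channel} is exactly one nat. For a fixed bounded input density of bounded support, it is $1-\gamma$ in the limit of weak noise. For smooth nondegenerate Gaussian profiles on a compact convex set, the sign of a Dirichlet eigenvalue decides whether any loss occurs at high SNR, provided that the eigenvalue is nonzero.

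We have not settled the case of a zero eigenvalue, nor characterized \eqref{eq:noloss} at a given finite SNR. The best additive constant in the capacity bound \eqref{eq:cap} also remains open.

\end{document}
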